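# Sensorless Control of Frictionless Analytic Electromechanical Systems: No Mechanical Sensor Is Needed to Locally Stabilize a Nondegenerate Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensorless controllers for magnetic levitation are usually designed one device at a time, relying on an observable linearization, an excitation assumption or persistent signal injection. This paper asks what is lost, in principle, when the mechanical sensors are removed. We consider real analytic electromechanical systems with known parameters and any number of coils and degrees of freedom, near an equilibrium where the Hessian of the energy is nonsingular. Magnetic saturation is allowed. The main result concerns frictionless systems: if the equilibrium can be locally stabilized with knowledge of the full state, then it can be locally stabilized from the currents alone, up to a transient caused by an arbitrarily small probing signal that vanishes asymptotically. No observability or excitation condition is assumed. We also give a necessary and sufficient condition for dispensing with the injection. For systems with or without friction, we then prove that a smooth time-invariant sensorless local stabilizer exists if and only if a *linear* one does, and we give the test and the design. As an application, one coil under linear current feedback locally stabilizes all three coordinates of a levitated ball, provided that the magnet has two symmetry planes, distinct positive lateral stiffnesses and generic coefficients.

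## 1. Introduction

The currents of an electromagnet carry information on the position of the body that it holds. Sensorless (or self-sensing) control uses this information in place of a position sensor. Two questions run through the subject. For which devices can the sensor be removed? When is it necessary to inject a probing signal?

If the linearized model is controllable and observable, a linear design works locally (Vischer and Bleuler, 1993); its robustness is discussed by Maslen et al. (2006). For the nonlinear model of the levitated ball, Bobtsov et al. (2018a) reconstruct the flux with a parameter estimator and close the loop by certainty equivalence, following a related design for two degrees of freedom (Bobtsov et al., 2018b). Their closed-loop result is local, neglects saturation, and assumes that a certain determinant is not square integrable, which their simulations indicate may fail in regulation. Yi et al. (2018) use persistent signal injection instead. The recent algebraic observers for magnetic bearings of Zarina et al. (2026) and Yi et al. (2026) also need excitation. These results concern particular devices. Already for a ball that can swing sideways, the linearization has undamped modes that are neither controllable nor observable, and these designs do not address them.

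The general theory of output feedback takes some form of observability or detectability as a hypothesis; see Sontag (1981), Coron (1994), Teel and Praly (1994), Shim and Teel (2003) and Andrieu et al. (2024). Unobservable targets are studied for particular classes of systems by Brivadis et al. (2020). The closest structural result is due to van der Schaft (1982), who proved that the rank conditions for accessibility and observability of a Hamiltonian system are equivalent. This does not settle the question. A stabilizable system may violate both rank conditions at the target, as the swinging ball does, and the flux is known only up to an integration constant.

In this paper we answer both questions locally, for real analytic systems with known parameters, at equilibria where the energy has a nonsingular Hessian. The contributions are the following.

- Without friction, full-state stabilizability is *equivalent* to sensorless stabilizability with an arbitrarily small, vanishing injection (Proposition 2). The key step is to prove that stabilizability forces the required observability (Proposition 1).
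- For a stabilizable frictionless system, the injection can be avoided if and only if no other motion near the equilibrium has the same constant voltages and currents (Proposition 3). Both cases occur.
- With or without friction, we characterize the systems that have a smooth time-invariant sensorless stabilizer, and show that all of them have a linear one (Proposition 5). The equilibrium may be a saddle of the energy, and the linearization need be neither stabilizable nor detectable.

Some of the tools are borrowed. Alternating a probing phase and a steering phase goes back to Sontag (1981), Coron (1994) and Shim and Teel (2003), and the probe is a version of the universal inputs of Sussmann (1979). The condition that replaces excitation is the zero-state observability of passivity theory (Byrnes et al., 1991), where it is used at a minimum of the energy. Center manifold designs are due to Aeyels (1985) and Behtash and Sastry (1988). Our linear controller has zeros at combination frequencies, where the internal models of Huang (1995) have poles.

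Section 2 gives the model and the problem. Section 3 establishes the observability property, which is used in Section 4 to build the sensorless controller. Section 5 treats linear controllers, Section 6 contains the examples, and Section 7 lists open questions.

**Notation.** $|\cdot|$ is the Euclidean norm and $\mathbb B_r$ the closed ball of radius $r$ about the origin. A class $\mathcal K$ function is continuous, strictly increasing on $[0,\infty)$ and zero at zero. The $c_k$ are positive constants. Since $i$ is the current, we write $\iota:=\sqrt{-1}$. Inputs are measurable and locally bounded.

## 2. Model and Problem Formulation

An electromechanical system with $n$ degrees of freedom and $l$ coils is described by

$$
\begin{aligned}
\dot q&=\nabla_pH, &\qquad \dot p&=-\nabla_qH-D(q)\nabla_pH,\\
\dot\lambda&=-Ri+u, & i&=\nabla_\lambda H,
\end{aligned}
\tag{1}
$$

with energy

$$
H(q,p,\lambda)=\tfrac12p^\top M^{-1}(q)p+U(q,\lambda).
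$$

Here $q,p\in\mathbb R^n$ are the positions and momenta, $\lambda,i,u\in\mathbb R^l$ are the fluxes, currents and voltages, and $U$ is the sum of the potential and magnetic energies. The matrices $M(q)>0$, $D(q)\ge0$ and $R>0$ are symmetric. We do not require $U$ to be quadratic in $\lambda$, so saturation is included.

The state $x:=\mathrm{col}(q,p,\lambda)$ lives in $\mathcal X:=\mathcal Q\times\mathbb R^n\times\Lambda$, where $\mathcal Q$ is the open set of collision-free positions and $\Lambda$ is open. The classical levitated ball has $q=Y<c$, $M=m$, $D=0$ and $U=mgY+(c-Y)\lambda^2/2k$.

Let $x_\star$ be an equilibrium, with current $i_\star$ and voltage $Ri_\star$. Passing to deviations from these values, and subtracting $i_\star^\top\lambda$ and a constant from $U$, preserves the form of (1). We therefore take $x_\star=0$, $H(0)=0$ and $\nabla H(0)=0$. The power balance is

$$
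\dot H=-i^\top Ri-\dot q^\top D(q)\dot q+i^\top u. \tag{2}
$$

We write $M_0:=M(0)$ and $D_0:=D(0)$.

**Assumption A1.** The model is known, and $M$, $D$ and $U$ are real analytic.

**Assumption A2.** The following matrix is nonsingular:

$$
\nabla^2U(0)=:\begin{bmatrix}K&B\\B^\top&\Gamma\end{bmatrix}.
$$

When $\Gamma>0$, Assumption A2 says that the stiffness at constant current, $K-B\Gamma^{-1}B^\top$, is nonsingular. Its eigenvalues may have either sign. The classical ball satisfies A2, because $K=0$ and $B\ne0$.

The equilibrium is *full-state stabilizable* if for each $\epsilon>0$ there is $\delta>0$ such that every $x(0)\in\mathbb B_\delta$ admits an input with $|x(t)|+|u(t)|\le\epsilon$ for all $t\geq 0$ and $x(t)\to0$. This is local asymptotic controllability with small inputs. It holds, in particular, whenever a continuous static or dynamic state feedback asymptotically stabilizes the equilibrium.

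A *sensorless controller* is a causal map from $i$ to $u$ for which the closed loop has unique solutions.

**Sensorless Control Problem.** Find $\delta>0$, a class $\mathcal K$ function $\alpha$ and, for every sufficiently small $a>0$, a sensorless controller such that all solutions with $x(0)\in\mathbb B_\delta$ satisfy

$$
|x(t)|+|u(t)|\le\alpha(|x(0)|+a)\quad\forall t\ge0,\qquad \lim_{t\to\infty}\big(|x(t)|+|u(t)|\big)=0. \tag{3}
$$

The number $a$ is the injection level. The problem is solved *without injection* if one controller achieves (3) with $a=0$. This is ordinary local asymptotic stability. Such a controller leaves the equilibrium undisturbed, and acts only in response to a measured error.

*Remark 1.* Assumption A2 cannot be dropped from the main result. The DC motor, with $n=l=M=1$, $D=0$ and $U=\frac12(\lambda-q)^2$, is linear and controllable. Two states that differ by a multiple of $\mathrm{col}(1,0,1)$ keep that difference and produce the same current under every input. Hence no sensorless controller brings both to zero.

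## 3. Observability of the Equilibrium

Throughout this section $D=0$ and A1, A2 hold. We show in four steps that a full-state stabilizable equilibrium can be distinguished from all its neighbours.

### 3.1 Indistinguishable states

Define

$$
\{f,h\}:=\nabla_qf^\top\nabla_ph-\nabla_pf^\top\nabla_qh,\qquad X_h:=\mathrm{col}(\nabla_ph,-\nabla_qh,0),\qquad \partial_k:=\frac{\partial}{\partial\lambda_k}.
$$

Vector fields act on functions by differentiation, so $X_hf=\{f,h\}$. The system (1) becomes

$$
\dot x=X_H+\sum_kw_k\partial_k,\qquad w:=u-Ri. \tag{4}
$$

Let $\mathcal O$ be the smallest linear space of functions that contains the currents $i_k=\partial_kH$ and is invariant under $X_H$ and all the $\partial_k$. We write $x\sim x'$, and call the two states *indistinguishable*, if $f(x)=f(x')$ for all $f\in\mathcal O$. The next lemma is standard; compare Wang and Sontag (1989).

**Lemma 1.**

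(i) If $x(0)\sim x'(0)$ and the same input is applied to both, then $x(t)\sim x'(t)$ as long as both solutions exist. In particular, their currents coincide.

(ii) If two states give the same current for small $t$ under every polynomial input, then they are indistinguishable.

*Proof.* (i) For constant $u$, all time derivatives of $f\in\mathcal O$ are polynomials in elements of $\mathcal O$. Thus the analytic function $f(x(t))-f(x'(t))$ has zero Taylor series and vanishes. This proves the claim for piecewise constant inputs. Approximation in $\mathcal L_1$ gives the general case.

(ii) By analyticity and approximation, the currents agree for small times under every bounded input. Given a piecewise constant $w$, solve (4) from the first state and set $u=w+Ri$. Since the currents agree under this $u$, both solutions obey (4) with the same $w$. Differentiate the final current with respect to the lengths of the pieces, at zero. It follows that all iterated derivatives of $i$ along fields $X_H+\sum_k w_k\partial_k$, with constant $w$, agree at the two states. Together with the currents, these functions span $\mathcal O$. $\square$

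### 3.2 The states accessible from the equilibrium

We have

$$
[\partial_k,X_h]=X_{\partial_kh},\qquad [X_f,X_h]=X_{\{h,f\}}.
$$

Hence, for $h\in\mathcal O$, the field $X_h$ is a linear combination of iterated commutators of $X_H$ and the $\partial_k$. It therefore preserves $\mathcal O$, that is,

$$
\{\mathcal O,\mathcal O\}\subset\mathcal O. \tag{5}
$$

Consequently $X_H$, the $\partial_k$ and the $X_f$ with $f\in\mathcal O$ span a Lie algebra. This is the observation underlying van der Schaft (1982).

The theorem of Nagano (1966) states that, given a Lie algebra of analytic vector fields, through each point there passes an analytic submanifold whose tangent spaces consist of the values of these fields. Let $\mathcal M$ be a small embedded piece of this submanifold through the origin, and let $\mathcal T$ be its tangent space there.

**Lemma 2.** There is an $M_0$-orthogonal decomposition $\mathbb R^n=E\oplus N$ such that

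$$
\mathcal T=E\times M_0E\times\mathbb R^l,\qquad \{(\nabla_pf(0),\nabla_qf(0)):f\in\mathcal O\}=E\times M_0E .
$$

Moreover, $B^\top N=0$, and $N$ has a basis of eigenvectors of $M_0^{-1}K$ with nonzero real eigenvalues.

*Proof.* The currents are even in $p$. The operators $\partial_k$ preserve parity in $p$, and $X_H$ reverses it. So $\mathcal O$ is spanned by even functions, for which $\nabla_pf(0)=0$, and odd functions, for which $\nabla_qf(0)=0$. The pairs $(\nabla_pf(0),\nabla_qf(0))$ thus form a product $E\times E'$ of subspaces. Since $X_H(0)=0$, we get $\mathcal T=E\times E'\times\mathbb R^l$.

The field $X_H$ is tangent to $\mathcal M$ and vanishes at the origin. Therefore $\mathcal T$ is invariant under its Jacobian

$$
A_0:\ (q,p,\lambda)\mapsto(M_0^{-1}p,\,-Kq-B\lambda,\,0).
$$

This gives $E'\subset M_0E$ and $KE+B\mathbb R^l\subset E'$. By the second inclusion and A2, the matrix $\nabla^2U(0)$ maps $E\times\mathbb R^l$ injectively into $E'\times\mathbb R^l$. Hence $\dim E\le\dim E'$, and $E'=M_0E$.

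Let $N:=(M_0E)^\perp$. From $B\mathbb R^l\subset M_0E$ we get $B^\top N=0$. The map $M_0^{-1}K$ is self-adjoint for $M_0$ and preserves $E$, so it preserves $N$ and is diagonalizable there. It is injective on $N$ by A2, because $\nabla^2U(0)\,\mathrm{col}(v,0)=\mathrm{col}(Kv,0)$ for $v\in N$. $\square$

The space $\mathcal N:=N\times M_0N\times\{0\}$ is thus an $A_0$-invariant complement of $\mathcal T$.

### 3.3 Observability of the accessible states

The next lemma shows, in particular, that the unknown integration constant of the flux is not hidden.

**Lemma 3.** The common kernel of the differentials $df(0)$, $f\in\mathcal O$, is $\mathcal N$.

*Proof.* By Lemma 2, a vector with zero flux component lies in the kernel if and only if it lies in $\mathcal N$. It remains to show that a vector $v=(v_q,v_p,v_\lambda)\in\mathcal T$ in the kernel is zero.

Since $df(0)A_0=d(X_Hf)(0)$, the vector $A_0v$ is also in the kernel. Its flux component is zero, so $A_0v\in\mathcal N\cap\mathcal T=\{0\}$. This means $v_p=0$ and $Kv_q+Bv_\lambda=0$. Also, $di(0)v=0$ reads $B^\top v_q+\Gamma v_\lambda=0$. Assumption A2 gives $v=0$. $\square$

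Select $\dim\mathcal T$ functions of $\mathcal O$ with independent differentials at the origin, subtract their values at the origin, and stack them in a map $\Phi$. Then $\ker d\Phi(0)=\mathcal N$. Near the origin, $\Phi^{-1}(0)$ is therefore a manifold tangent to $\mathcal N$, and

$$
|x|\le c_1|\Phi(x)|\qquad\text{for }x\in\mathcal M. \tag{6}
$$

### 3.4 Stabilizability implies distinguishability

**Proposition 1.** Consider (1) with $D=0$, under A1 and A2. If the origin is full-state stabilizable, then there is $r_0>0$ such that the only $x\in\mathbb B_{r_0}$ with $x\sim0$ is $x=0$.

*Proof.* We first show that $K$ is positive definite on $N$. Write $\mathcal M$ as a graph over $\mathcal T$, and let $\nu(x)\in\mathcal N$ be the displacement of $x$ from this graph. Thus $\mathcal M=\{\nu=0\}$ locally, and $d\nu(0)$ is the projection on $\mathcal N$ along $\mathcal T$. All the fields in (4) are tangent to $\mathcal M$, so near the origin

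$$
\dot\nu=\big(A_0+O(|x|+|u|)\big)\nu. \tag{7}
$$

By Lemma 2, the restriction of $A_0$ to $\mathcal N$ is diagonalizable over $\mathbb C$, and its eigenvalues are real or imaginary. Suppose that $K$ is not positive definite on $N$. Then some of these eigenvalues are positive; let $s$ be the smallest positive one. Split $\nu=\nu_++\nu_0$, where $\nu_+$ is the component along the positive eigenvalues. In suitable Euclidean norms, the linear part of (7) satisfies

$$
\tfrac{d}{dt}|\nu_+|^2\ge2s|\nu_+|^2,\qquad \tfrac{d}{dt}|\nu_0|^2\le0 .
$$

Put $V:=|\nu_+|^2-|\nu_0|^2$. If $\epsilon$ is small, $|x|+|u|\le\epsilon$ and $V>0$, then

$$
\dot V\ge(2s-c_2\epsilon)|\nu_+|^2\ge sV .
$$

So no solution starting with $V>0$ can satisfy $|x|+|u|\le\epsilon$ forever. There are such initial states arbitrarily near the origin, which contradicts stabilizability.

Hence $\nabla^2H(0)$ is positive definite on $\mathcal N$. Since $\nabla H(0)=0$, it follows that

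$$
H(x)\ge c_3|x|^2\qquad\text{for small }x\in\Phi^{-1}(0). \tag{8}
$$

Now let $x(0)\sim0$ be small. Choose an input that keeps $|x(t)|\le\epsilon$ and gives $x(t)\to0$. Apply the same input to the initial state $x'(0)=0$. While $x'(t)$ is in a fixed small ball, it belongs to $\mathcal M$ by (7). Lemma 1 and (6) then give

$$
|x'(t)|\le c_1|\Phi(x'(t))|=c_1|\Phi(x(t))|\le c_4|x(t)| .
$$

For small $\epsilon$, the solution $x'(t)$ therefore never leaves that ball, and it tends to zero.

The two solutions have the same voltages and currents. By (2), the difference $H(x(t))-H(x'(t))$ is constant. It tends to zero, so $H(x(0))=H(0)=0$. Since $\Phi(x(0))=0$, inequality (8) gives $x(0)=0$. $\square$

*Remark 2.* In physical terms, a nearby state that cannot be told from the equilibrium stores a positive excess of energy. Removing that energy through the coils would reveal the state.

## 4. Sensorless Controller

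We keep $D=0$, A1 and A2. For a compact set $\mathcal C\subset\mathcal X$, the *class* of $x\in\mathcal C$ is the compact set $[x]:=\{y\in\mathcal C:y\sim x\}$.

### 4.1 The probing phase

A *probe of level $a$* for $\mathcal C$ is an input of amplitude and duration at most $a$, under which every solution starting in $\mathcal C$ moves by at most $a$. The following lemma is proved in the Appendix.

**Lemma 4.** Let $\mathcal C\subset\mathcal X$ be compact, and let an open set $O_x\supset[x]$ be given for each $x\in\mathcal C$. For every $a>0$ there are a probe of level $a$ and a finite table with the following property. For any initial state in $\mathcal C$, the table assigns to finitely many quantized samples of the current a point $x\in\mathcal C$ such that the state at the end of the probe lies in $O_x$. This remains true under sufficiently small measurement errors.

### 4.2 Main result

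**Proposition 2.** Consider (1) with $D=0$, under A1 and A2. The Sensorless Control Problem is solvable if and only if the equilibrium is full-state stabilizable.

*Proof.* Necessity is immediate from (3). We prove sufficiency in three steps.

*One input steers a whole class.* Take $r_0$ from Proposition 1, with $\mathbb B_{r_0}\subset\mathcal X$. The relation $\sim$ is closed, so by compactness there is a class $\mathcal K$ function $\beta$ such that

$$
x,y\in\mathbb B_{r_0},\quad x\sim y\quad\Longrightarrow\quad|y|\le\beta(|x|). \tag{9}
$$

By stabilizability, there are $\delta>0$ and a class $\mathcal K$ function $\gamma$ such that each $x\in\mathbb B_\delta$ has an input $u_x$ with

$$
|x(t)|+|u_x(t)|\le\gamma(|x|),\qquad x(t)\to0 .
$$

Reduce $\delta$ so that $\delta$, $\gamma(\delta)$ and $\beta(\gamma(\delta))$ are smaller than $r_0$, and take $\mathcal C=\mathbb B_\delta$.

Apply $u_x$ to a state $y\in[x]$. By Lemma 1 and (9), we have $|y(t)|\le\beta(|x(t)|)<r_0$ as long as $y(t)\in\mathbb B_{r_0}$, and hence for all $t$. Using also $|x|\le\beta(|y|)$, we obtain

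$$
|y(t)|+|u_x(t)|\le\alpha_0(|y|),\qquad \alpha_0:=(\beta+\mathrm{id})\circ\gamma\circ\beta .
$$

*One cycle.* Fix $a\in(0,\delta]$. Choose $T_x\ge1$ with $\beta(|x(T_x)|)<a$. Let $O_x$ be the set of states $y$ whose solution under $u_x$ exists on $[0,T_x]$ and satisfies

$$
\sup_{[0,T_x]}\big(|y(t)|+|u_x(t)|\big)<\alpha_0(|y|)+a,\qquad |y(T_x)|<a .
$$

This set is open and contains $[x]$. A *cycle of level $a$* consists of the probe of Lemma 4, followed for a time $T_x$ by the input $u_x$ that the table selects. It takes every $y\in\mathbb B_\delta$ into $\mathbb B_a$. During the cycle, the sum of the norms of the state and the input is at most $\alpha_1(|y|+a)$, where $\alpha_1(s):=\alpha_0(s)+2s$.

*The controller.* Run cycles of levels $2^{-k}a$, for $k=0,1,2,\dots$ Each lasts a finite time not smaller than one. For $k\ge1$, cycle $k$ starts in $\mathbb B_{2^{1-k}a}$, so during it

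$$
|x(t)|+|u(t)|\le\alpha_1(3\cdot2^{-k}a).
$$

Hence (3) holds with $\alpha(s):=\alpha_1(2s)$, which does not depend on $a$. $\square$

*Remark 3.* The controller does not integrate $u-Ri$, and it passes no state estimate from one cycle to the next. If the level is kept equal to $a$, it needs only finite memory and tolerates small measurement errors. It then ensures $|x|+|u|\le\alpha_1(2a)$ after the first cycle.

### 4.3 When is injection needed?

The following notion is stated for any $D\ge0$. A *silent motion* is a solution of (1) along which

$$
u\equiv0,\qquad i\equiv0,\qquad D(q)\dot q\equiv0 .
$$

By analyticity, a solution with $u\equiv0$ that is silent on some time interval is silent as long as it exists.

**Condition C1.** The origin has a neighbourhood that meets no silent motion other than $x\equiv0$.

**Proposition 3.** Consider (1) under A1 and A2.

(i) For any $D\ge0$, Condition C1 is necessary to solve the problem without injection.

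(ii) For $D=0$, the problem is solvable without injection if and only if the equilibrium is full-state stabilizable and C1 holds.

*Proof.* (i) Setting $a=0$ and $x(0)=0$ in (3) shows that the controller responds to $i\equiv0$ with $u\equiv0$. So every silent motion is a closed-loop solution. Let $x(t)$ be one with $x(0)\in\mathbb B_\delta$; then $x(t)\to0$.

No friction acts on a silent motion, and its flux is constant. Hence, for each $T$, the reversed motion $(q,-p,\lambda)(T-t)$ is silent too. Applying (3) to it, for large $T$, gives $|x(0)|\le\alpha(|x(T)|)\to0$. Thus $x(0)=0$.

(ii) Necessity follows from (i) and (3). For sufficiency, apply $u=0$ on $[0,1]$ and set

$$
a:=\max_{[0,1]}|i(t)|\le c_5|x(0)| .
$$

If $a=0$ and $x(0)$ is small, then $x(0)=0$ by C1, and we keep $u=0$. Otherwise, we start at $t=1$ the controller of Proposition 2 with level $a$. Since $|x(t)|\le c_6|x(0)|$ on $[0,1]$, the resulting bound depends on $|x(0)|$ alone. $\square$

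### 4.4 Domain of attraction

**Proposition 4.** Consider (1) with $D=0$, under A1 and A2, and let the origin be full-state stabilizable. Let $\mathcal C\subset\mathcal X$ be compact. One sensorless controller drives all of $\mathcal C$ to the origin, inside $\mathcal X$, if and only if for each class of $\mathcal C$ there is an input that does so for all states of that class.

*Proof.* By Lemma 1, a sensorless controller applies the same input to all states of a class. This proves necessity.

Conversely, let $u_x$ drive $[x]$ to the origin, and take $\delta$ and $\beta$ from the proof of Proposition 2. Choose $T_0$ such that $x(t)\in\mathbb B_{r_0}$ and $\beta(|x(t)|)<\delta$ for $t\ge T_0$. The sets

$$
\{y\in[x]:|y(T)|<\delta\},\qquad T\ge T_0,
$$

are open in $[x]$ and cover it. By (9), they increase with $T$. Hence one of them equals $[x]$.

Let $O_x$ be the open set of states that $u_x$ brings to the interior of $\mathbb B_\delta$ at that time $T$. Lemma 4 now gives a cycle that takes $\mathcal C$ into $\mathbb B_\delta$, where Proposition 2 applies. $\square$

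## 5. Linear Sensorless Controller

The tables of Section 4 are obtained by compactness. We now give an explicit controller that works whenever any smooth time-invariant one does. Friction is allowed in this section.

A number $s\in\mathbb C$ is a *hidden mode* if, for some $v\ne0$,

$$
(M_0s^2+D_0s+K)v=0,\qquad B^\top v=0. \tag{10}
$$

**Condition C2.** No hidden mode has positive real part.

Let $\omega_1,\dots,\omega_r$ be the positive numbers $\omega$ for which $\iota\omega$ is a hidden mode. These oscillations appear in the current only through nonlinear terms. A controller that reacts to those terms may feed energy into them. We prevent this with a notch filter, so that the natural losses damp the oscillations.

To determine the order of the filter, let $e(x):=\mathrm{col}(i,D(q)\dot q)$ and

$$
\mathcal E(x):=\int_0^1|e(x^0(t))|^2dt,
$$

where $x^0(t)$ is the solution from $x$ with $u\equiv0$. This function is analytic near the origin, and C1 says precisely that the origin is an isolated zero. By the inequality of Łojasiewicz (1959), a nonnegative analytic function is bounded below, near an isolated zero, by a multiple of a power of the distance to it. So C1 is equivalent to the existence of an integer $\mu\ge2$ such that

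$$
\mathcal E(x)\ge c_7|x|^{2\mu}\qquad\text{for small }x. \tag{11}
$$

Let $\Omega_k$ be the set of sums of $k$ terms taken from $\{\pm\omega_1,\dots,\pm\omega_r\}$, with repetitions allowed. Define the real polynomials and the filter

$$
\pi_k(s):=\prod_{\sigma\in\Omega_k}(s-\iota\sigma),\qquad \pi:=\prod_{k=2}^\mu\pi_k,\qquad W(s):=\frac{\pi(s)}{(s+1)^{\deg\pi}} . \tag{12}
$$

**Proposition 5.** Consider (1) under A1 and A2. The following statements are equivalent.

(i) There is a controller $\dot\chi=F(\chi,i)$, $u=G(\chi,i)$, with $F$ and $G$ continuously differentiable and zero at the origin, that makes $(x,\chi)=0$ locally asymptotically stable.

(ii) There is such a controller that is linear and strictly proper.

(iii) Conditions C1 and C2 hold.

In that case one may take

$$
u=W(s)[u_0],\qquad u_0=C_0(s)[i], \tag{13}
$$

where $C_0$ is any strictly proper controller that internally stabilizes the cascade of $W$ and the linearized plant with its undamped hidden modes deleted. Solutions starting near the origin then satisfy $|x(t)|=O(t^{-1/(2\mu-2)})$.

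*Proof.* The linearized plant is

$$
M_0\ddot q+D_0\dot q+Kq+B\lambda=0,\qquad \dot\lambda=-Ri+u,\qquad i=B^\top q+\Gamma\lambda .
$$

An eigenvalue $s$, with eigenvector $(v,sM_0v,\ell)$, satisfies

$$
(M_0s^2+D_0s+K)v+B\ell=0,\qquad B^\top v+\Gamma\ell=-sR^{-1}\ell. \tag{14}
$$

By A2, $s\ne0$. The current of the eigenvector therefore vanishes if and only if $\ell=0$, which gives (10). A left eigenvector with zero flux component has the form $((sM_0+D_0)v,\,v,\,0)$, where $v$ again satisfies (10). Thus the unobservable eigenvalues, the uncontrollable eigenvalues and the hidden modes are the same.

(ii) $\Rightarrow$ (i) is trivial.

(i) $\Rightarrow$ (iii). With $\chi(0)=0$ the controller solves the problem without injection, so C1 holds by Proposition 3. An unobservable eigenvalue remains an eigenvalue of the closed-loop Jacobian, which gives C2.

(iii) $\Rightarrow$ (ii). We proceed in three steps.

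*The linear part.* Let $s=\iota\omega$ in (14). Multiply the two equations by $v^*$ and $\ell^*$, add them and take imaginary parts. This gives

$$
v^*D_0v+\ell^*R^{-1}\ell=0 .
$$

Hence $\ell=0$, and

$$
D_0v=0,\qquad B^\top v=0,\qquad Kv=\omega^2M_0v .
$$

Let $N_c$ be the span of all real vectors with these three properties for some $\omega>0$, and set $\mathcal N_c:=N_c\times M_0N_c\times\{0\}$. The Hessian of $H$ is positive definite on $\mathcal N_c$.

Since $M_0$, $D_0$ and $K$ are symmetric, the linearization splits along $N_c$ and its $M_0$-orthogonal complement. One part consists of undamped oscillators on $\mathcal N_c$, with no input and no output. The other part, which we call $P$, has no eigenvalue on the imaginary axis. It is stabilizable and detectable by C2.

The filter $W$ is stable and has only imaginary zeros, so its cascade with $P$ is also stabilizable and detectable. A strictly proper observer-based stabilizer $C_0$ therefore exists. With (13), the closed-loop Jacobian is the direct sum of the oscillators and a Hurwitz matrix. If $N_c=\{0\}$, the closed loop is exponentially stable and we are done.

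Otherwise, we use the center manifold theorem (Carr, 1981, Chapters 1 and 2). It provides a local invariant manifold tangent to $\mathcal N_c$, of any prescribed finite smoothness. If the origin is asymptotically stable on this manifold, then it is so for the full system, and every nearby solution approaches exponentially a solution on the manifold. We take smoothness at least $\deg\pi+\mu+2$ and use coordinates $\zeta\in\mathcal N_c$.

*The voltage on the center manifold.* Let $L$ be differentiation along the reduced dynamics, and $L_0$ differentiation along its linear part. On homogeneous polynomials of degree $k$, the operator $L_0$ is diagonalizable with eigenvalues in $\iota\Omega_k$. So $\pi_k(L_0)$ annihilates them. Consequently, for sufficiently smooth $h$,

$$
h=O(|\zeta|^k)\quad\Longrightarrow\quad\pi_k(L)h=O(|\zeta|^{k+1}).
$$

The signals $u_0$ and $u$ are linear in the controller state, so both are $O(|\zeta|^2)$ on the manifold. Applying $\pi_2(L),\dots,\pi_\mu(L)$ in turn, we get from (13)

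$$
(L+1)^{\deg\pi}u=\pi(L)u_0=O(|\zeta|^{\mu+1}).
$$

The operator $L_0+1$ is invertible on homogeneous polynomials of each degree. Hence $u$ cannot have a lowest-order Taylor term of degree $\mu$ or less, and

$$
u=O(|\zeta|^{\mu+1}). \tag{15}
$$

*The energy.* On the manifold, both $H$ and $|x|^2$ lie between positive multiples of $|\zeta|^2$. By (2) and Young's inequality,

$$
\dot H\le-c_8|e|^2+c_9|u|^2 .
$$

Consider a small solution on the manifold, and the motion $x^0(t)$ with $u\equiv0$ from the same plant state. By (15) and Gronwall's lemma, $|x(t)-x^0(t)|=O(|\zeta(0)|^{\mu+1})$ on $[0,1]$. Using (11), we obtain

$$
H(x(1))-H(x(0))\le-\tfrac12c_8\,\mathcal E(x(0))+O(|\zeta(0)|^{2\mu+2})\le-c_{10}H(x(0))^\mu .
$$

Iterating, $H$ is nonincreasing at integer times and is $O(t^{-1/(\mu-1)})$. Between integer times, $|\zeta|$ grows by at most a fixed factor. This proves asymptotic stability and the stated rate on the manifold, and hence for the closed loop. $\square$

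*Remark 4.* If $r\ge1$, the eigenvalues $\pm\iota\omega_j$ survive under every smooth time-invariant feedback, even one that uses the full state. Exponential stability is then impossible with such controllers.

## 6. Examples

### 6.1 The levitated ball in three dimensions

Consider a frictionless point mass $m$ at $q=\mathrm{col}(X_1,X_2,Y)$, held by a single coil. In the original variables,

$$
U=mgY+\tfrac12\lambda^2\rho(q),\qquad i=\lambda\rho(q),
$$

where $\rho>0$ is the inverse of the inductance. Assume that $\rho$ is analytic and even in each of $X_1$ and $X_2$. With $y:=Y-Y_\star$, write

$$
\rho=\rho_0-\rho_1y+\tfrac12\rho_2y^2+\tfrac12\sum_{j=1}^2(\kappa_j+b_jy)X_j^2+\cdots,\qquad \rho_0,\rho_1,\kappa_1,\kappa_2>0 .
$$

The equilibrium flux satisfies $\lambda_\star^2\rho_1=2mg$. Assumption A2 reads $\rho_0\rho_2\ne2\rho_1^2$. The hidden modes are the two lateral oscillations, with $\omega_j^2=g\kappa_j/\rho_1$.

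**Proposition 6.** Consider this model, with $\rho_0\rho_2\ne2\rho_1^2$.

(i) Suppose that

$$
\kappa_1\ne\kappa_2,\qquad 4\kappa_j^2\ne\rho_2\kappa_j+\rho_1b_j,\quad j=1,2. \tag{16}
$$

Then the linear controller (13), with notch frequencies $0$, $2\omega_1$, $2\omega_2$ and $|\omega_1\pm\omega_2|$, makes the equilibrium locally asymptotically stable. The full state error is $O(t^{-1/2})$.

(ii) If $\rho$ is invariant under rotations about the vertical axis, the equilibrium is not even full-state stabilizable.

(iii) Let $\rho=(c-Y)/k+\frac12(\kappa_1X_1^2+\kappa_2X_2^2)$ on $\mathcal Q=\{\rho>0\}$, which extends the classical model. A linear sensorless stabilizer exists if and only if $\kappa_1\ne\kappa_2$. In that case, let $\mathcal C$ be any compact set of states, each of which can be driven to the equilibrium without collision by some input. Then one nonlinear sensorless controller does so for all of $\mathcal C$.

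*Proof.* (i) Condition C2 holds, so it suffices to prove (11) with $\mu=2$. Suppose that it fails. Then there is a sequence of constant-voltage motions whose initial errors have norm $\epsilon\to0$, and whose current errors are $o(\epsilon^2)$ in $\mathcal L_2(0,1)$.

The vertical state $\xi:=(y,\dot y,\lambda-\lambda_\star)$ and the current error obey the vertical linearized model up to terms $O(\epsilon^2)$. That model has no hidden mode, so it is observable, and $\xi=O(\epsilon^2)$ on $[0,1]$. Along a subsequence,

$$
\frac{X_j}{\epsilon}\to\bar X_j,\qquad \frac{y}{\epsilon^2}\to\bar y,\qquad \frac{\lambda-\lambda_\star}{\lambda_\star\epsilon^2}\to\ell .
$$

The $\bar X_j$ are sinusoids of frequencies $\omega_j$, not both zero. The flux equation shows that $\ell$ is constant. The current and vertical force equations become

$$
\rho_0\ell-\rho_1\bar y+\tfrac12\sum_j\kappa_j\bar X_j^2=0,\qquad
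\ddot{\bar y}=2g\ell-\frac g{\rho_1}\Big(\rho_2\bar y+\tfrac12\sum_jb_j\bar X_j^2\Big).
$$

Let $h_j$ be the component of $\bar X_j^2$ at frequency $2\omega_j$. Eliminate $\bar y$ and separate the two distinct frequencies. This gives

$$
(4\kappa_j^2-\rho_2\kappa_j-\rho_1b_j)h_j=0,\qquad j=1,2 .
$$

By (16), both $h_j$ vanish. Hence both $\bar X_j$ vanish, a contradiction.

(ii) The angular momentum $X_1p_2-X_2p_1$ is conserved under every input.

(iii) Here $\rho_2=b_1=b_2=0$, so the first claim follows from (i) and (ii). For the second, we determine the classes.

The function $\rho=\partial i/\partial\lambda$ belongs to $\mathcal O$. Since $i=\lambda\rho$ and $\rho>0$, indistinguishable states have the same flux. If $f,h\in\mathcal O$ depend only on $q$, then (5) gives

$$
\nabla f^\top\nabla h=m\{f,\{h,H\}\}\in\mathcal O .
$$

Thus $\mathcal O$ contains

$$
f_1:=|\nabla\rho|^2=k^{-2}+\sum_j\kappa_j^2X_j^2,\qquad \nabla\rho^\top\nabla f_1=2\sum_j\kappa_j^3X_j^2 .
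$$

As $\kappa_1\ne\kappa_2$, the functions $X_1^2$, $X_2^2$ and $Y$ belong to $\mathcal O$ up to additive constants. Applying $X_H$, we find that $\mathcal O$ also contains $p_3$, $X_jp_j$ and $p_j^2/m-\frac12\lambda^2\kappa_jX_j^2$.

Indistinguishable states therefore differ at most by the reflections $(X_j,p_j)\mapsto(-X_j,-p_j)$. These are symmetries of the system that preserve $\mathcal X$ and fix the equilibrium. An input that steers one state steers its whole class, and Proposition 4 applies. $\square$

*Remark 5.* Damping an oscillation by acting at twice its frequency is the principle of parametric cooling of levitated particles (Gieseler et al., 2012), where the position is measured. In part (i), the coil resistance provides this action and no position is measured.

### 6.2 A system that needs injection

Take $n=2$, $l=1$, $M=I$, $D=0$ and, in deviation variables,

$$
U=\tfrac12\lambda^2+\tfrac12(1+\lambda)q_1^2+\tfrac12(1-\lambda)q_2^2,\qquad i=\lambda+\tfrac12(q_1^2-q_2^2).
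$$

Assumptions A1 and A2 hold. The motions $\lambda=0$, $q_1=q_2=\epsilon\cos t$ are silent. By Proposition 3, no causal sensorless controller stabilizes this system without injection.

A polynomial state feedback does stabilize it. Let $\varphi:=(1-\lambda)i-H$ and $u=Ri-\varphi$. The function $V:=(1-\lambda)H$ is locally positive definite, and $\dot V=-\varphi^2$. On a small solution with $\varphi\equiv0$, both $\lambda$ and $H$ are constant, and hence so are $i$ and $q_1^2-q_2^2$. There are two cases.

- If $\lambda\ne0$, the two oscillators have different frequencies, which forces $q\equiv0$. Then $\varphi=\lambda(1-\frac32\lambda)\ne0$, a contradiction.
- If $\lambda=0$, the second harmonics of $q_1^2$ and $q_2^2$ cancel only when the amplitudes are equal. Then $q_1^2-q_2^2\equiv0$, so $i=0$, $H=0$ and $x=0$.

LaSalle's principle gives asymptotic stability. By Proposition 2, the Sensorless Control Problem is solvable for this system. Injection is thus indispensable here, and an arbitrarily small level is enough.

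## 7. Conclusions and Future Research

For frictionless analytic electromechanical systems with known parameters, removing the mechanical sensors does not reduce the set of nondegenerate equilibria that can be locally stabilized, provided that an arbitrarily small vanishing injection is allowed. For a stabilizable equilibrium, silent motions are the only reason why the injection may be needed. With or without friction, linear controllers locally stabilize every nondegenerate equilibrium that smooth time-invariant sensorless controllers can.

The following questions remain open.

- Proposition 1 uses reversibility and the absence of mechanical losses. We do not know whether Proposition 2 holds with arbitrary friction.
- The counterexample of Remark 1 has a continuum of equilibria at constant current. It would be interesting to know whether A2 can be weakened to isolation of the equilibrium.
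- No bound is given on the size of the tables of Section 4, or on the measurement precision they require.
- The filter (12) is tuned to exact frequencies. The effects of parameter errors and eddy currents on the design (13) should be studied before an experiment is attempted.

## Appendix A. Proof of Lemma 4

Let $f_1,f_2,\dots$ span $\mathcal O$, and define

$$
d(x,x'):=\sum_k2^{-k}\min\{1,|f_k(x)-f_k(x')|\} .
$$

This is a continuous pseudometric that vanishes exactly when $x\sim x'$.

*The required resolution.* For each $x\in\mathcal C$, choose an open set $O'_x\supset[x]$ and a number $\eta_x>0$ such that all points within distance $\eta_x$ of $O'_x$ lie in $O_x$. By compactness, there is $r_x>0$ such that

$$
y\in\mathcal C,\quad d(x,y)<2r_x\quad\Longrightarrow\quad y\in O'_x. \tag{A.1}
$$

Cover $\mathcal C$ by finitely many sets $\{y:d(x_j,y)<r_{x_j}\}$, and put $\bar r:=\min_jr_{x_j}$. We may assume $a\le\min_j\eta_{x_j}$. Consider the compact set

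$$
\mathcal P:=\{(y,y')\in\mathcal C\times\mathcal C:d(y,y')\ge\bar r\}.
$$

We construct a probe of level $a$ that separates every pair in $\mathcal P$. If $\mathcal P$ is empty, any probe of level $a$ will do.

*The probe.* For a smooth input, the $k$-th derivative of the current is

$$
i^{(k)}(t)=I_k(x(t),J),\qquad J=(u(t),\dot u(t),\dots,u^{(k)}(t)),
$$

where $I_k$ is analytic in $x$ and polynomial in $J$. Let $(y,y')\in\mathcal P$. Under polynomial inputs the currents are analytic in time. So Lemma 1(ii) shows that, for some $k$, the polynomial $I_k(y,\cdot)-I_k(y',\cdot)$ is not identically zero. It is then nonzero at some $J$ whose first entry has norm less than $a$.

By compactness, there are finitely many such $(k_\nu,J_\nu)$ and a constant $c_{11}>0$ with

$$
\max_\nu|I_{k_\nu}(y,J_\nu)-I_{k_\nu}(y',J_\nu)|\ge c_{11}\qquad\text{on }\mathcal P .
$$

Choose $T\le a$ so small that, under every input with $|u|\le a$, each solution from $\mathcal C$ exists on $[0,T]$, moves by at most $a$, and changes each function $I_{k_\nu}(\cdot,J_\nu)$ by less than $c_{11}/2$.

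Pick distinct times $t_\nu\in(0,T)$. There is a smooth input with $|u|\le a$ whose value and derivatives at $t_\nu$ are given by $J_\nu$: multiply the corresponding Taylor polynomials by narrow cutoff functions with disjoint supports, and add them. Under this input, the two currents of any pair in $\mathcal P$ have different derivatives of order $k_\nu$ at some $t_\nu$. Hence they differ at some instant.

By compactness once more, there are finitely many sampling instants and a number $\theta>0$ such that the two sample vectors of any pair in $\mathcal P$ are more than $2\theta$ apart.

*The table.* Allow a measurement error of at most $\theta/2$ in the sample vector, and quantize it with error at most $\theta/2$. The currents are bounded, so only finitely many readings can occur.

For each of them, select a state $y\in\mathcal C$ whose exact samples are within $\theta$ of the reading, and store a point $x_j$ with $d(x_j,y)<r_{x_j}$. The samples of the true initial state $y'$ are within $2\theta$ of those of $y$. Thus $(y,y')\notin\mathcal P$, and $d(x_j,y')<2r_{x_j}$. By (A.1), $y'\in O'_{x_j}$. The probe moves the state by at most $\eta_{x_j}$, so it ends in $O_{x_j}$. $\square$
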